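\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\newtheorem{proposition}{Proposition}[subsection]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[subsection]
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[subsection]

\begin{document}

\title[Semimartingale Property of the MLE]{Semimartingale Property of the
Maximum Likelihood Estimator and the Limits of Exact Recursive Estimation in
Signal and Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recursive estimators in continuous time can be derived by assuming that the
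maximum likelihood estimator (MLE), as a process in time, is a semimartingale.
We give exact criteria for this assumption in two classes of models, each with
a scalar observation, unit diffusion coefficient and compact parameter set.

For an identifiable signal in white noise, analytic in time, the MLE has a
right-continuous version if and only if the set of signals is convex. With a
regular scalar parameter it is a semimartingale exactly in the linear model, up
to reparametrization.

For a diffusion with smooth drift $b(x,\theta)$, $\partial_\theta b>0$, an
initial law of full support and a nondegeneracy condition, the MLE is a
semimartingale if and only if $(\partial_xb+b^2)(y,\cdot)$ is a convex function
of $b(x,\cdot)$ for all $x,y$. For the drift $-k\sinh(x-\theta)$, $k>0$, this
means $k\ge1/2$.

When these criteria fail, with positive probability the MLE alternates between
two separated sets like the sign of a Brownian motion, so no semimartingale
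procedure reproduces it. In one smooth example this happens almost surely in
every late unit interval, although the recursive estimator stays within
$O(1/t)$ of the MLE.
\end{abstract}

\maketitle
\tableofcontents

\addtocounter{section}{-1}
\numberwithin{equation}{section}
\section{Introduction}

The stochastic approximation method of Robbins and Monro \cite{RM} has long
been used to build estimators that are updated as the data arrive. In 1987
Lazrieva and Toronjadze \cite{LT} proposed a way to obtain such estimators in
semimartingale models. It is presented by Lazrieva, Sharia and Toronjadze in
\cite[\S1.4.1]{LST}. One assumes that the MLE $(\wh\theta_t)$ is a
semimartingale, applies the It\^o--Ventzel formula to the likelihood equation,
and discards the terms of higher order. For the model
\begin{equation}\label{model}
 dX_t=b(t,X_t,\theta)\,dt+dW_t
\end{equation}
the outcome is
\begin{equation}\label{rec}
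 d\theta_t=\gamma_t(\theta_t)\,\dot b(t,X_t,\theta_t)
 \big(dX_t-b(t,X_t,\theta_t)\,dt\big).
\end{equation}
Here a dot denotes $\partial/\partial\theta$, and $\gamma_t$ is asymptotically
equivalent to the inverse Fisher information.

The paper \cite{LST} gives conditions for the consistency and local asymptotic
linearity of such procedures. In its Galton--Watson example the recursion
produces the MLE itself. This suggests asking how far asymptotic equivalence to
the MLE can be improved to equality, by restoring the discarded terms or by
enlarging the state of the recursion. As long as the estimator is a coordinate
of the solution of a system of SDEs, it is a semimartingale. So the question
leads back to the initial assumption, which we decide here for two classes of
models \eqref{model}. In \cite{LST} that assumption serves only to motivate
\eqref{rec}, and the theorems proved there do not depend on it.

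Equations for the evolution of the MLE were also studied by Gerencs\'er,
Gy\"ongy and Michaletzky \cite{GGM} and by Levanony, Shwartz and Zeitouni
\cite{LSZ}. The latter work is the closest to ours. It derives such an
equation, and turns it into an algorithm, in general infinite-dimensional, that
converges rapidly to the MLE. For asymptotic expansions in discrete time see
\cite{Sh}. The recent preprint \cite{OI} shows that one particular rule, the
online natural gradient, is independent of the order of the data only in
exponential families. Our negative results concern all procedures at once, and
for diffusions the answer includes curved models. We know of no earlier
necessary and sufficient condition for the semimartingale property of the MLE
in either class.

At a fixed time the maximizer of a continuous Gaussian field is almost surely
unique under very weak conditions \cite[Lemma~2.6]{KP}, although in nonlinear
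regression there may be several local optima \cite{Dem}. The obstruction
studied here comes from exceptional times of nonuniqueness. Such times have
been studied for the KPZ fixed point in \cite{CHHM}.

The paper is arranged as follows.

In Section 1 we show that if the drift values at the maximizers of the
likelihood are separated by a gap, then the MLE does not cross the gap in one
jump. It changes sides on a set of times of Hausdorff dimension $1/2$ and fails
to have right limits. A procedure that makes at most $n$ moves of a certain
fixed size stays away from the MLE for a total time of at least $c/n$.

In Section 2 we consider a signal in white noise, either analytic in time or
strictly increasing in a scalar parameter. Theorem \ref{t:signal} shows that
this behaviour occurs with positive probability unless the set of signals is
convex. In the analytic case the parameter set is an arbitrary compact space.
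Example \ref{e:late} shows that the behaviour can persist forever with
probability one, in a model where \eqref{rec} is asymptotically efficient.

In Section 3 we consider diffusions with $\dot b>0$. Monotonicity in $\theta$
is the simple sufficient condition given in \cite{LST} for their sign
condition (A). Theorem \ref{t:diff} characterizes the semimartingale property,
under a nondegeneracy condition, by one differential inequality.

Throughout, the parameter set is compact. Models with jumps are not treated.

\numberwithin{equation}{subsection}
\section{Switching of the Maximum Likelihood Estimator}

\subsection{Notation and preliminaries}

Let $\Theta$ be a compact metric space. We always assume that
\begin{enumerate}
\item[a)] $b$, $\partial_tb$ and $\partial_xb$ are continuous on
$[0,\infty)\times\R\times\Theta$;
\item[b)] the solution of \eqref{model} does not explode for any $\theta$;
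\item[c)] the law of $X_0$ does not depend on $\theta$ and has support $\R$.
\end{enumerate}
Let $P_\theta$ be the law of $X$, and let $P$ be the law of a Brownian motion
with the same initial distribution. These measures are equivalent on every
bounded time interval. On such intervals they therefore have the same null sets
and the same semimartingales. Each of them charges every nonempty open subset
of $C[0,T]$.

Put
\[
 B(t,u,\theta)=\int_0^ub(t,y,\theta)\,dy,\qquad
 V=\partial_tB+\tfrac12(\partial_xb+b^2).
\]
For a continuous path $x$ define
\begin{equation}\label{lik}
\begin{gathered}
 L(t,u,\theta)=B(t,u,\theta)-B(0,x_0,\theta)-\int_0^tV(s,x_s,\theta)\,ds,\\
 \ell_t(\theta)=L(t,x_t,\theta),\qquad M_t=\argmax_\Theta\ell_t .
\end{gathered}
\end{equation}
By It\^o's formula, for $x=X$ the field $\ell_t(\theta)$ is the continuous
version of the log-likelihood $\int_0^tb\,dX-\frac12\int_0^tb^2ds$. As an
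element of $C(\Theta)$, $\ell_t$ depends continuously on $(t,x)$. Hence the
nonempty compact set $M_t$ is upper semicontinuous in $(t,x)$.

The letter $J$ denotes an open interval in $(0,\infty)$. A \emph{version of the
MLE} on $J$ is a process $\vartheta$ with $\vartheta_t\in M_t$ a.s.\ for each
$t\in J$. For $\Theta\subset\R^d$ we say that \emph{the MLE is a semimartingale
on $J$} if some version is a semimartingale on every compact subinterval of
$J$. Nothing is required at $t=0$.

\begin{definition}
A pair $(f,g)$ of functions in $C(\Theta)$ \emph{has a gap} if the set
$g(\argmax f)$ is not an interval. A single point counts as an interval.

For a given path $x$, a time $t>0$ is a \emph{split time} if
$(\ell_t,\,b(t,x_t,\cdot))$ has a gap.

A time $\tau$ is a \emph{switching time} if there are disjoint compact sets
$A_+,A_-\subset\Theta$ such that every $(\tau,\tau+\ve)$ contains an open
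interval on which $M_t\subset A_+$ and another on which $M_t\subset A_-$.
\end{definition}

For $g\in C(\Theta)$, $p\in\R$ and $\eta>0$ we shall use the compact sets
\begin{equation}\label{sets}
 A_+=\{g\ge p+\eta\},\quad A_-=\{g\le p-\eta\},\quad A_0=\{|g-p|\le\eta\}.
\end{equation}

\begin{lemma}\label{l:stab}
Let $(f,g)$ have a gap. Let $c\mapsto f^n_c$ and $c\mapsto g^n_c$ be continuous
maps from $[-1,1]$ to $C(\Theta)$ that converge uniformly to $f+cg$ and $g$,
respectively. Then for every large $n$ there is a $c$ such that
$(f^n_c,g^n_c)$ has a gap.
\end{lemma}

\begin{proof}
Choose $p,\eta$ so that $\argmax f$ meets $A_+$ and $A_-$ but not $A_0$. Choose
$\ve\in(0,1]$ so that $\argmax(f+cg)$ misses $A_0$ for $|c|\le\ve$. The
difference $\max_{A_+}(f+cg)-\max_{A_-}(f+cg)$ is at least $2\eta\ve$ at
$c=\ve$ and at most $-2\eta\ve$ at $c=-\ve$.

For large $n$, therefore, $\argmax f^n_c$ misses $A_0$ for all $|c|\le\ve$, and
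the corresponding difference for $f^n_c$ vanishes at some such $c$. If also
$\|g^n_c-g\|<\eta$, then $g^n_c(\argmax f^n_c)$ omits $p$ and has points on
both sides of it.
\end{proof}

\begin{lemma}\label{l:conc}
Let $\Theta$ be an interval and $f,g\in C(\Theta)$, with $g$ strictly
increasing. If $f$ is not a concave function of $g$, then $(f+cg,g)$ has a gap
for some $c\in\R$.
\end{lemma}

\begin{proof}
Write $f=\varphi(g)$, and let $\bar\varphi$ be the least concave majorant of
$\varphi$. Take $p_0$ with $\varphi(p_0)<\bar\varphi(p_0)$. The point
$(p_0,\bar\varphi(p_0))$ lies on a chord of the graph of $\varphi$ with ends
over some $p_1<p_0<p_2$. Let $-c$ be a supergradient of $\bar\varphi$ at $p_0$.
Then $p_1$ and $p_2$ maximize $\varphi(p)+cp$, and $p_0$ does not.
\end{proof}

\subsection{Main theorem}

\begin{theorem}\label{t:switch}
\
\begin{enumerate}
\item Almost surely, if $J$ contains a split time, then $J$ contains a
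switching time and the split times in $J$ form a set of Hausdorff dimension
$1/2$.
\item If one continuous path has a split time in $J$, then $X$ has a split time
in $J$ with positive probability. In that case no version of the MLE has paths
with right limits on $J$.
\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{window} consists of rational numbers $0<q<q'$, $z$, $p$, $r>0$ and
$\eta>0$ with two properties. First, the sets $A_\pm$ defined by \eqref{sets}
with $g=b(q,z,\cdot)$ are nonempty. Second,
\begin{equation}\label{box}
 \|b(t,u,\cdot)-g\|\le\eta/2\quad\text{for } t\in[q,q'],\ |u-z|\le r .
\end{equation}
A path $x$ \emph{fits} the window if $|x_t-z|<r$ and $M_t\cap A_0=\varnothing$
for all $t\in[q,q']$. This is an open condition on the path. Put
\[
 F(t,u)=\max_{A_+}L(t,u,\cdot)-\max_{A_-}L(t,u,\cdot),\qquad
 \Delta_t=F(t,x_t).
\]

Let $x$ fit the window and $t\in[q,q']$. Then $M_t\subset A_+$ if $\Delta_t>0$,
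and $M_t\subset A_-$ if $\Delta_t<0$. If $\Delta_t=0$, then $t$ is a split time
by \eqref{box}.

Conversely, every split time $t\in J$ of a path is a zero of $\Delta$ in
$(q,q')$ for some window that the path fits, with $[q,q']\subset J$. To see
this, place $[p-2\eta,p+2\eta]$ inside the gap. Then take $r$ small, $z$ close
to $x_t$, and $q,q'$ close to $t$.

Since $\partial_uL=b$, inequality \eqref{box} gives
\begin{equation}\label{slope}
 F(t,u')-F(t,u)\ge\eta(u'-u),\qquad z-r\le u\le u'\le z+r,\quad t\in[q,q'].
\end{equation}

(1) Fix a window and work under $P$. Let $\sigma$ be the smaller of $q'$ and
the first time $t\ge q$ with $|X_t-z|\ge r$. For $|u-z|\le r$ the function
$F(\cdot,u)$ is Lipschitz on $[q,\sigma]$, with a nonrandom constant $C$. For
$t\in[q,\sigma]$ let $\lambda_t$ be the point of $[z-r,z+r]$ that minimizes
$|F(t,\cdot)|$. Keep $\lambda$ constant after $\sigma$.

If $t,t'\in[q,\sigma]$ and $\lambda_t<\lambda_{t'}$, then
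$F(t,\lambda_t)\ge0\ge F(t',\lambda_{t'})$. By \eqref{slope},
\[
 \eta(\lambda_{t'}-\lambda_t)\le F(t,\lambda_{t'})-F(t',\lambda_{t'})
 \le C|t-t'|.
\]
Thus $\lambda$ is adapted and has a bounded derivative. By Girsanov's theorem,
$Z=X-\lambda$ is a Brownian motion on $[q,\infty)$ under an equivalent measure.
If $X$ fits the window, then \eqref{slope} shows that
\begin{equation}\label{sign}
 \operatorname{sign}\Delta_t=\operatorname{sign}Z_t,\qquad t\in[q,q'].
\end{equation}

Let $\tau$ be the first zero of $Z$ in $[q,\infty)$. We use the strong Markov
property and standard facts on Brownian zeros \cite{MP}. Almost surely, in
every interval $(\tau,\tau+\ve)$ the process $Z$ takes both signs and its zeros
have dimension $1/2$. Its whole zero set also has dimension $1/2$. There are
countably many windows, so these statements hold a.s.\ for all of them at once.

If $J$ contains a split time, choose a window for it as above. Then $\tau<q'$.
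By \eqref{sign}, $\tau$ is a switching time, and the split times in $J$ have
dimension at least $1/2$. Every split time is a zero of one of the countably
many processes $Z$, so the dimension is exactly $1/2$.

(2) Let $x$ have a split time $t\in J$, and choose a window for it. Add to $x$,
just after $t$, a continuous spike of height $\rho$ followed by a spike of
depth $\rho$. For small $\rho$ the new path still fits the window, whatever the
widths of the spikes. As the widths tend to zero, the values of $\Delta$ at the
two tips tend to $F(t,x_t+\rho)\ge\eta\rho$ and $F(t,x_t-\rho)\le-\eta\rho$.

Hence the paths that fit the window, and for which $\Delta$ takes both signs on
$[q,q']$, form a nonempty open set. This set has positive probability, and each
of its paths has a split time in $J$.

Finally, a version $\vartheta$ satisfies $\vartheta_t\in M_t$ for all rational
$t\in J$ a.s. It therefore has no right limit at a switching time.
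\end{proof}

The same argument gives a lower bound for approximate tracking. We say that
$\vartheta:J\to\Theta$ makes \emph{at most $n$ moves of size $\delta$} if there
are no times $s_1<t_1<\dots<s_{n+1}<t_{n+1}$ with
$\dist(\vartheta_{s_i},\vartheta_{t_i})\ge\delta$ for all $i$.

\begin{corollary}
Almost surely on the event that $J$ contains a split time, there are random
$\delta,c>0$ with the following property. For every $n\ge1$ and every
measurable $\vartheta:J\to\Theta$ making at most $n$ moves of size $\delta$,
\[
 \operatorname{Leb}\{t\in J:\ \dist(\vartheta_t,M_t)\ge\delta\}\ge c/n .
\]
\end{corollary}

\begin{proof}
Keep the notation of the last proof and put $3\delta=\dist(A_+,A_-)$. Consider
the excursions of $Z$ after $\tau$, up to a fixed local time. The number of
those longer than $h$ is Poisson with mean proportional to $h^{-1/2}$, and
their signs are independent and fair \cite[Ch.~XII]{RY}. Apply the
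Borel--Cantelli lemma along $h=2^{-j}$, for each rational local time. It shows
that a.s.\ the number of sign changes among these excursions is at least a
constant times $h^{-1/2}$ for all small $h$.

Consequently there is a random $c>0$ such that, for every $n$, the interval
$[\tau,q']$ contains $4n$ excursions of alternating signs, each of length at
least $c/n^2$. Group them into $2n$ consecutive pairs. If
$\dist(\vartheta_t,M_t)<\delta$ somewhere in each excursion of a pair, then
$\vartheta$ makes a move of size $\delta$ within that pair. So at least $n$
pairs contain an excursion on which $\dist(\vartheta_t,M_t)\ge\delta$
throughout.
\end{proof}

\subsection{A sufficient condition for the semimartingale property}

Call the model \emph{smooth} if $\Theta$ is a compact interval of positive
length and $b$ is $C^\infty$ in all its variables, for $\theta$ in a
neighbourhood of $\Theta$. The next proposition is the implicit function
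argument behind \cite{LT,LSZ}, with the ends of $\Theta$ taken into account.

\begin{proposition}\label{p:suff}
Let the model be smooth. Suppose that a.s., for all $t\in J$, the set $M_t$ is
a single point $\wh\theta_t$, and that $\ddot\ell_t(\wh\theta_t)<0$ whenever
$\dot\ell_t(\wh\theta_t)=0$. Then $\wh\theta$ is a continuous semimartingale
on $J$.
\end{proposition}

\begin{proof}
Continuity follows from the upper semicontinuity of $M_t$. Each $t\in J$ has a
neighbourhood in which one of the following countably many conditions holds:
\begin{enumerate}
\item[$(\alpha)$] $\wh\theta$ equals a given end of $\Theta$;
\item[$(\beta)$] for given rationals $v<v'$ and $\ve>0$, we have
$\wh\theta\in(v,v')$, $\ddot\ell<-\ve$ on $[v,v']$, $\dot\ell(v)>\ve$ and
$\dot\ell(v')<-\ve$.
\end{enumerate}
Indeed, $(\alpha)$ applies if $\dot\ell_t(\wh\theta_t)\ne0$, and $(\beta)$
applies otherwise.

For each condition and each rational $q\in J$, let $\sigma$ be the infimum of
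the times $t\ge q$ at which the condition fails. We claim that $\wh\theta$ is a
semimartingale on $[q,\sigma]\cap J$. This is clear for $(\alpha)$.

Under $(\beta)$, $\wh\theta_t$ is the projection onto $\Theta$ of the root of
$\dot\ell_t$ in $[v,v']$. This root equals $\varphi(t,X_t)$, where $\varphi$ is
defined near the graph of $X$ by $\dot L(t,u,\varphi(t,u))=0$. By \eqref{lik}
and the implicit function theorem, $\varphi$ is of class $C^{1,2}$, and its
derivatives at $(t,X_t)$ are continuous and adapted. It\^o's formula holds for
such a $\varphi$, by its usual proof through Taylor expansion along partitions.
So the root is a semimartingale, and by Tanaka's formula so is its projection.

Now fix $[s,T]\subset J$. List the pairs $(q_j,\sigma_j)$, repeating each one
infinitely often. Define stopping times by $\rho_0=s$ and
\[
 \rho_j=\rho_{j-1}\vee(\sigma_j\wedge T)\ \text{ on }\{q_j\le\rho_{j-1}\},
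 \qquad \rho_j=\rho_{j-1}\ \text{ otherwise}.
\]
By induction, $\wh\theta$ is a semimartingale on $[s,\rho_j]$. Almost surely
finitely many intervals $(q_j,\sigma_j)$ cover $[s,T]$, so $\rho_j=T$ for large
$j$.
\end{proof}

\begin{remark}
Put $H_t=-\ddot\ell_t(\wh\theta_t)$. Under the conditions of the proposition,
and while $\wh\theta$ is in the interior of $\Theta$, the It\^o--Ventzel formula
gives
\begin{equation}\label{exact}
 d\wh\theta_t=\frac{\dot b}{H_t}\,(dX_t-b\,dt)
 +\Big(\frac{\dot b\,\ddot b}{H_t^2}
 +\frac{\dot b^2\,\partial_\theta^3\ell_t}{2H_t^3}\Big)dt ,
\end{equation}
with all functions evaluated at $(t,X_t,\wh\theta_t)$. This is the exact
equation that \eqref{rec} approximates (cf.\ \cite{LSZ}).
\end{remark}

\section{Signal in White Noise}

\subsection{Main theorem}

Let $b(t,x,\theta)=S(t,\theta)$. The likelihood depends only on $X-X_0$, so the
law of $X_0$ plays no part in this section. Write
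$S_t=S(t,\cdot)\in C(\Theta)$ and
\[
 K_t=\{S(\cdot,\theta)|_{[0,t]}:\ \theta\in\Theta\}\subset L^2[0,t].
\]
We assume one of the following two conditions.
\begin{enumerate}
\item[(An)] Distinct parameters give distinct signals, and $S$ extends to a
continuous function on $D\times\Theta$ that is holomorphic in the first
variable, where $D$ is a complex neighbourhood of $[0,\infty)$.
\item[(Mo)] $\Theta$ is an interval, and $S_t$ is strictly increasing for
every $t$.
\end{enumerate}
In both cases the natural map $\Theta\to K_t$ is a homeomorphism for every
$t>0$. Under (An), if $K_t$ is convex for one $t$, then by analytic
continuation it is convex for all $t$.

\begin{theorem}\label{t:signal}
Assume {\rm(An)} or {\rm(Mo)}.
\begin{enumerate}
\item If $K_t$ is convex for all $t\in J$, then for every path the MLE is
unique and continuous on $J$.
\item Otherwise $J$ contains split times and switching times with positive
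probability, and no version of the MLE has paths with right limits on $J$.
\end{enumerate}
\end{theorem}

We shall use the following form of the Bunt--Motzkin theorem, due to Efimov and
Stechkin (see \cite[Ch.~12]{Deu}): \emph{if $K$ is a compact subset of a real
Hilbert space and every point of the space has exactly one nearest point in
$K$, then $K$ is convex.}

For a nonconvex model this supplies data with two maximizers. That alone is not
enough, because the observed process may never reach such data; see Examples
\ref{e:parab} and \ref{e:plane}. Steps 2 and 3 below deal with this point.
Step~3 adapts the method of backward characteristics for Hamilton--Jacobi
equations.

\begin{proof}
(1) As a function of the signal, $\ell_t$ is a linear functional minus half the
squared norm of $L^2[0,t]$. It is strictly concave, so it has one maximizer on
a convex set. Continuity follows from the upper semicontinuity of $M_t$.

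(2) Suppose that no continuous path has a split time in $J$. By Theorem
\ref{t:switch} it is enough to deduce that $K_t$ is convex for every $t\in J$.
Let $Y_t$ be the closed linear span of $\{S_s:s\le t\}$ in $C(\Theta)$. For
$y\in C(\Theta)$ put
\[
 f_{t,y}=y-\frac12\int_0^tS_s^2\,ds,\qquad M(t,y)=\argmax f_{t,y}.
\]

\emph{Step 1. For $t\in J$ and $y\in Y_t$, the pair $(f_{t,y},S_t)$ has no
gap.} A $C^1$ path $x$ has likelihood $f_{t,y(x)}$, where
$y(x)=\int_0^tS_s\,dx_s$. The functions $y(x)$ form a dense linear subspace of
$Y_t$. Choose $C^1$ paths with $y(x^n)\to y$ and $y(e^n)\to S_t$. If
$(f_{t,y},S_t)$ had a gap, then by Lemma \ref{l:stab} one of the paths
$x^n+ce^n$ would have the split time $t$.

This settles the case (Mo). Indeed, Lemma \ref{l:conc} shows that $f_{t,NS_s}$
is a concave function of $S_t$ for all $N\in\R$ and $s\le t$. Divide by $|N|$
and let $N\to\pm\infty$. Then $S_s$ is an affine function of $S_t$ for each
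$s\le t$, so $K_t$ is a segment.

From now on assume (An). If a finite signed measure $\nu$ on $\Theta$
annihilates $Y_s$, then the analytic function $t\mapsto\int S_t\,d\nu$ vanishes
on $[0,s]$, and hence on $[0,\infty)$. By the Hahn--Banach theorem, the space
$Y=Y_t$ does not depend on $t>0$.

\emph{Step 2. For $t\in J$ and $y\in Y$, the function $S_t$ is constant on
$M(t,y)$.} Suppose that its least and greatest values on this set are
$p_-<p_+$, and let $p=(p_-+p_+)/2$. For $s\in J$ with $s<t$, and for
$a\in[p_-,p_+]$, put $y_{s,a}=y-a\int_s^tS_u\,du\in Y$. Then
\[
 f_{s,y_{s,a}}=f_{t,y}+\frac12\int_s^t(S_u-a)^2du-\frac{a^2(t-s)}2 .
\]

Let $s_n\uparrow t$, $a_n\to a$, $\theta_n\in M(s_n,y_{s_n,a_n})$ and
$\theta_n\to\theta_*$. Then $\theta_*\in M(t,y)$. For every $\theta\in M(t,y)$
we have $f_{t,y}(\theta_n)\le f_{t,y}(\theta)$, and therefore
\[
 \int_{s_n}^t(S_u(\theta_n)-a_n)^2du\ge\int_{s_n}^t(S_u(\theta)-a_n)^2du .
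\]
Divide by $t-s_n$ and pass to the limit. We find that $\theta_*$ maximizes
$|S_t-a|$ over $M(t,y)$. Thus $S_t(\theta_*)\in\{p_-,p_+\}$. The value is $p_+$
if $a=p_-$, and it is $p_-$ if $a=p_+$.

By compactness we can fix $s$ so close to $t$ that the set
$S_s(M(s,y_{s,a}))$ omits $p$ for every $a$, lies above $p$ for $a=p_-$, and
lies below $p$ for $a=p_+$. Consider the values of $a$ for which this set meets
$[p,\infty)$, and those for which it meets $(-\infty,p]$. They form two
nonempty closed sets that cover $[p_-,p_+]$, so some $a$ belongs to both. For
this $a$ the pair $(f_{s,y_{s,a}},S_s)$ has a gap. Since
$y_{s,a}\in Y=Y_s$, this contradicts Step~1.

Denote by $\pi(t,y)$ the value of $S_t$ on $M(t,y)$. By upper semicontinuity,
$\pi$ is continuous on $J\times Y$.

\emph{Step 3. For $t\in J$ and $y\in Y$, the set $M(t,y)$ is a single point.}
Fix $s\in J$ with $s<t$, and let $C$ bound $|S|$ on $[s,t]\times\Theta$. For a
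step function $v$ with $|v|\le C$ put
\[
 y_u=y-\int_u^tv_wS_w\,dw,\qquad s\le u\le t .
\]
The curve $u\mapsto y_u$ is $C^2$-Lipschitz, that is, Lipschitz with constant
$C\cdot C$. By the Arzel\`a--Ascoli theorem all such curves lie in one compact
set $Y_*\subset Y$. The function $\pi$ is uniformly continuous on
$[s,t]\times Y_*$.

Take a partition of $[s,t]$ and define $v$ backwards in time. On each interval
of the partition, let $v$ equal the value of $\pi(u,y_u)$ at the right end of
that interval. As the mesh tends to zero,
\begin{equation}\label{euler}
 \int_s^t\big(v_u-\pi(u,y_u)\big)^2du\to0 .
\end{equation}

Away from the points of the partition,
\[
 \frac{d}{du}f_{u,y_u}(\theta)
 =\frac12v_u^2-\frac12\big(v_u-S_u(\theta)\big)^2 .
\]
The function $m(u)=\max f_{u,y_u}$ is Lipschitz. If $\theta\in M(u,y_u)$, then
$m(w)-f_{w,y_w}(\theta)$ is minimal at $w=u$. Hence for almost every $u$
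\[
 m'(u)=\frac12v_u^2-\frac12\big(v_u-\pi(u,y_u)\big)^2 .
\]
Now let $\theta\in M(t,y)$. Then
$f_{t,y}(\theta)-f_{s,y_s}(\theta)\ge m(t)-m(s)$. By the last two formulas this
means that
\[
 \int_s^t\big(v_u-S_u(\theta)\big)^2du
 \le\int_s^t\big(v_u-\pi(u,y_u)\big)^2du .
\]
The function $v$ does not depend on $\theta$. By \eqref{euler}, any two points
of $M(t,y)$ give the same signal on $[s,t]$. By (An) they coincide.

\emph{Step 4.} Let $t\in J$, $h\in L^2[0,t]$ and $y=\int_0^th_sS_s\,ds$. Then
$M(t,y)$ parametrizes the points of $K_t$ nearest to $h$. By Step 3 there is
exactly one such point. The theorem quoted above shows that $K_t$ is convex.
\end{proof}

\begin{corollary}\label{c:lin}
Assume {\rm(An)} or {\rm(Mo)}, with $\Theta\subset\R^d$. If the MLE is a
semimartingale on $(0,\infty)$, then
\begin{equation}\label{lin}
 S(t,\theta)=a(t)+\sum_{i=1}^d\eta_i(\theta)e_i(t)
\end{equation}
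for some functions $a,e_i,\eta_i$. The converse holds if $d=1$, $\Theta$ is an
interval, $S$ is $C^2$ in $\theta$, and $\dot S(\cdot,\theta)\not\equiv0$ for
each $\theta$.
\end{corollary}

\begin{proof}
Each $K_t$ is convex and homeomorphic to a subset of $\R^d$. By invariance of
domain it contains no simplex of dimension $d+1$. So any $d+2$ signals are
affinely dependent on every $[0,t]$, and hence on $[0,\infty)$. This
is \eqref{lin}.

For the converse write $S=a+\eta(\theta)e$. Then $\eta\in C^2$,
$\dot\eta\ne0$, and $E_t=\int_0^te^2ds>0$ for $t>0$. The value
$\eta(\wh\theta_t)$ is the projection onto the interval $\eta(\Theta)$ of
\[
 \zeta_t=E_t^{-1}\int_0^te\,(dX-a\,ds).
\]
So $\wh\theta$ is a semimartingale, by the formulas of Tanaka and It\^o.
\end{proof}

\begin{remark}
We have $d\zeta_t=E_t^{-1}e\,\big(dX_t-(a+\zeta_te)\,dt\big)$. This is
\eqref{rec} in the parameter $\eta$. Thus, for the regular scalar models of
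Corollary \ref{c:lin} there are only two possibilities. Either the recursion of
\cite{LST}, written in a suitable parameter and followed by projection, already
gives the MLE exactly, or no semimartingale procedure does.
\end{remark}

\subsection{Examples}

\begin{example}
Let $\Theta\subset(0,\pi)$ be a compact interval of positive length. The
signals $\sin(t+\theta)$, $\sin\theta t$ and $e^{-\theta t}$ satisfy (An), and
none has the form \eqref{lin} with $d=1$. In each model the MLE has switching
times with positive probability in every time interval, however short or late.
\end{example}

\begin{example}\label{e:parab}
\emph{Analyticity in {\rm(An)} cannot be replaced by $C^\infty$ smoothness.}
Let $\Theta=[-1,1]$ and $S=\theta e_1(t)+\theta^2e_2(t)$, with $e_1,e_2$ smooth.
Let $e_1$ be positive on $[0,1)$ and zero afterwards. Let $e_2$ be zero on
$[0,1]$ and positive afterwards. For $t>1$ the set $K_t$ is an arc of a
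parabola.

For $t\le1$ the function $\ell_t$ is a strictly concave quadratic. For $t\ge1$,
\[
 \ell_t(\theta)=\xi\theta+\alpha_t\theta^2-\beta_t\theta^4,\qquad\beta_t\ge0,
\]
where $\xi=\int_0^1e_1\,dX\ne0$ a.s. Every maximizer is nonzero and has the
sign of $\xi$. On that side of zero, in the variable $u=\theta^2$, the function
equals $|\xi|\sqrt u+\alpha_tu-\beta_tu^2$, which has a negative second
derivative. By Proposition \ref{p:suff} the MLE is a continuous semimartingale
on $(0,\infty)$.
\end{example}

\begin{example}\label{e:plane}
\emph{The theorem fails for vector observations.} Let
$dX_t=\theta\,dt+dW_t$ in $\R^2$, with $X_0=0$ and $\theta$ on the unit circle.
The set of signals is not convex. But $X$ does not return to the origin, so the
MLE $X_t/|X_t|$ is a continuous semimartingale on $(0,\infty)$.
\end{example}

\begin{example}\label{e:late}
\emph{Switching can persist forever with probability one.} Take a nonzero
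$\omega\in C_c^\infty(0,\frac14)$ with $|\omega|\le1$ and $\int\omega=0$. Put
\[
 k_n=2^{n^2},\qquad \phi_n(\theta)=\frac{\cos k_n\theta}{2^nk_n},\qquad
 S(t,\theta)=\theta+\sum_{n\ge1}\omega(t-n)\phi_n(\theta).
\]
Let $\Theta=[-1,1]$ and $X_0=0$, and let the true value be
$\theta^0\in(-1,1)$. The model is smooth, and $\dot S\ge1/2$. Let $\theta_t$
solve \eqref{rec} on $\R$ with $\gamma_t=(1+t)^{-1}$; the Fisher information is
$t+O(1)$. Then $P_{\theta^0}$-a.s.:
\begin{enumerate}
\item[(i)] $\theta_t$ and all points of $M_t$ equal $\theta^0+W_t/t+O(1/t)$;
\item[(ii)] for all large $n$, the interval $(n,n+1)$ contains a switching
time.
\end{enumerate}

\emph{Proof of} (i). All constants below may be random. By the Borel--Cantelli
lemma, $\sup_t|\int_0^t\omega(s-n)\,dX_s|=O(n)$. Hence
$\dot\ell_t(\theta)=X_t-t\theta+O(1)$ uniformly on $\Theta$. So for large $t$
the set $M_t$ lies in the interior of $\Theta$ and has the stated form.

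Put $z_t=\theta_t-\theta^0$. Since $|\dot S(t,\cdot)-1|\le2^{1-t}$,
\[
 (1+t)z_t=z_0+W_t+\int_0^t\alpha_s\,dW_s+\int_0^t\beta_sz_s\,ds,
 \qquad|\alpha_s|+|\beta_s|=O(2^{-s}).
\]
The stochastic integral converges. Gronwall's lemma shows that $z$ is bounded,
and then $(1+t)z_t=W_t+O(1)$.

\emph{Proof of} (ii). Let $I_n=[n+\frac14,n+\frac34]$. For $t\in I_n$,
\[
 \ell_t(\theta)=\theta X_t-\frac{t\theta^2}2+\sum_{j\le n}G_j(\theta),\qquad
 G_j=\xi_j\phi_j-\tfrac12\|\omega\|_2^2\,\phi_j^2,
\]
where $\xi_j=\int\omega(s-j)\,dX_s$. Put
$D_n=X_{n+3/4}-2X_{n+1/2}+X_{n+1/4}$. The variables $\xi_n$ and $D_n$ are
Gaussian, with bounded means and fixed positive variances. So a.s., for all
large $n$,
\begin{equation}\label{bc}
 n^{-2}\le|\xi_n|\le n,\qquad|D_n|\ge n^{-2}.
\end{equation}
In particular, $\dot G_j=O(j2^{-j})$ and $\ddot G_j=O(j2^{-j}k_j)$ uniformly on
$\Theta$.

The points with $\cos k_n\theta=-\operatorname{sign}\xi_n$ form a lattice of
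spacing $2\pi/k_n$. At these points, for $t\in I_n$ and large $n$,
\[
 \ddot\ell_t\ge n^{-2}2^{-n}k_n-O(k_{n-1})>0,
\]
because $k_n/k_{n-1}=2^{2n-1}$. Thus $M_t$ contains no lattice point.

Suppose that $I_n$ contains no split time. Then each $M_t$, $t\in I_n$, is an
interval. By upper semicontinuity and the connectedness of $I_n$, all these
intervals lie in one cell of the lattice. Fix $\theta^*$ in that cell. The
likelihood equation gives, uniformly in $t\in I_n$,
\[
 X_t-t\theta^*+\sum_{j<n}\dot G_j(\theta^*)
 =O\Big(\frac{n+k_{n-1}}{k_n}+n2^{-n}\Big)=O(n2^{-n}).
\]
Taking the second difference in $t$, we get $D_n=O(n2^{-n})$. For large $n$ this
contradicts \eqref{bc}. So $I_n$ contains a split time, and Theorem
\ref{t:switch}\,(1) gives (ii).
\end{example}

\section{Diffusion Models}

\subsection{Main theorem}

Consider a smooth model $dX_t=b(X_t,\theta)\,dt+dW_t$ with $\dot b>0$ on
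$\R\times\Theta$. Recall that the law of $X_0$ has full support. Now
$V=\frac12(\partial_xb+b^2)$, and
\begin{equation}\label{dlik}
 \ell_t(\theta)=\int_{X_0}^{X_t}b(x,\theta)\,dx-\int_0^tV(X_s,\theta)\,ds .
\end{equation}
The function $V$ is integrated against a positive measure. For this reason the
criterion is an inequality, and nonlinear models can satisfy it. We use two
conditions.
\begin{enumerate}
\item[(C)] For all $x,y\in\R$, $V(y,\cdot)$ is a convex function of
$b(x,\cdot)$ on $\Theta$. Equivalently,
\[
 \ddot V(y,\theta)\,\dot b(x,\theta)-\dot V(y,\theta)\,\ddot b(x,\theta)\ge0
 \quad\text{for all }x,y\in\R,\ \theta\in\Theta .
\]
\item[(N)] For no $\theta\in\Theta$ does $\dot V(\cdot,\theta)$ vanish on a
nonempty open interval.
\end{enumerate}

\begin{theorem}\label{t:diff}
Let the model be smooth, with $\dot b>0$.
\begin{enumerate}
\item If {\rm(C)} fails, then split times and switching times occur with
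positive probability, and the MLE is not a semimartingale on $(0,\infty)$.
\item If {\rm(C)} and {\rm(N)} hold, then a.s.\ the MLE is unique for all
$t>0$, and it is a continuous semimartingale on $(0,\infty)$.
\end{enumerate}
Thus, under {\rm(N)}, the semimartingale property, a.s.\ uniqueness at all
positive times, and condition {\rm(C)} are equivalent.
\end{theorem}

\begin{proof}
(1) Let (C) fail for the pair $x,y$. By Lemma \ref{l:conc} there is a $p$ such
that the functions
\[
 f=p\,b(x,\cdot)-V(y,\cdot),\qquad g=b(x,\cdot)
\]
form a pair with a gap. For $|c|\le1$ and $n\ge3$, take the piecewise linear
path through the points
\[
 (0,x),\quad(n^{-2},y),\quad(n^{-1}-n^{-2},y),\quad
 \big(n^{-1},\,x+(p+c)/n\big).
\]
For this path put $f^n_c=n\ell_{1/n}$ and $g^n_c=b(x+(p+c)/n,\cdot)$. By
\eqref{dlik}, $f^n_c\to f+cg$ and $g^n_c\to g$ uniformly. By Lemma
\ref{l:stab}, one of these paths has the split time $1/n$. Theorem
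\ref{t:switch} now applies.

(2) Almost surely $X$ is nonconstant on every $[0,t]$. Fix such a path, a time
$t>0$, and a point $\theta\in\Theta$ with $\dot\ell_t(\theta)=0$. We show that
$\ddot\ell_t(\theta)<0$. We omit the argument $\theta$ and put
$\kappa(x)=\ddot b(x)/\dot b(x)$. Condition (C) reads
\begin{equation}\label{C2}
 \ddot V(y)-\kappa(x)\dot V(y)\ge0\quad\text{for all }x,y .
\end{equation}
We have $\dot V=\frac12\partial_x\dot b+b\dot b$ and
$\ddot V=\frac12\partial_x\ddot b+b\ddot b+\dot b^2$. Substituting
$\ddot b=\kappa\dot b$, we get
\begin{equation}\label{diag}
 \ddot V(x)-\kappa(x)\dot V(x)=\dot b(x)^2+\tfrac12\kappa'(x)\dot b(x).
\end{equation}

Since $\dot b>0$, the mean value theorem gives a point $x^*$ between $X_0$ and
$X_t$ such that
\[
 \int_{X_0}^{X_t}\ddot b\,dx=\kappa(x^*)\int_{X_0}^{X_t}\dot b\,dx .
\]
If $X_t=X_0$, we take $x^*=X_0$. By \eqref{dlik} and \eqref{C2},
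\[
 \ddot\ell_t=\ddot\ell_t-\kappa(x^*)\dot\ell_t
 =-\int_0^t\big(\ddot V(X_s)-\kappa(x^*)\dot V(X_s)\big)\,ds\le0 .
\]

Suppose that equality holds. Then $\ddot V=\kappa(x^*)\dot V$ on the range of
the path, which is an interval of positive length containing $x^*$. By (N) this
interval contains a point $y$ with $\dot V(y)\ne0$. For this $y$, inequality
\eqref{C2} becomes
\[
 \big(\kappa(x^*)-\kappa(x)\big)\dot V(y)\ge0\quad\text{for all }x\in\R .
\]
So $x^*$ is an extremum of $\kappa$, and $\kappa'(x^*)=0$. But then
\eqref{diag} at $x^*$ gives $0=\dot b(x^*)^2$, a contradiction.

We have shown that $\dot\ell_t$ has a negative derivative at each of its zeros
in $\Theta$. It therefore has at most one zero, and it can change sign only from
plus to minus. So $\ell_t$ has a unique maximizer, and Proposition \ref{p:suff}
applies.
\end{proof}

\begin{remark}\label{r:all}
Suppose that for some $y$ the set of minimizers of $V(y,\cdot)$ on $\Theta$ is
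not an interval. The constant path at $y$ has $\ell_t=-tV(y,\cdot)$, so every
$t>0$ is a split time for it. In this case switching times occur with positive
probability in every interval $J$.
\end{remark}

\begin{remark}
Condition (N) holds if, for each $\theta$, the functions $b$ and $\dot b$ are
real analytic in $x$, $\int e^{2B}dx<\infty$, and
$\int\dot b^2e^{2B}dx<\infty$. These are the analytic ergodic models with
finite Fisher information. Indeed,
$\dot V=\frac12e^{-2B}\partial_x(\dot b\,e^{2B})$. If (N) failed, then
$\dot b=Ce^{-2B}$ on $\R$ with $C>0$. Both $e^{2B}$ and $e^{-2B}$ would be
integrable, which is impossible.

Condition (N) cannot be omitted from part (2). For the Bene\v s drift
$b=\tanh(x+\theta)$ we have $V\equiv\frac12$, so (C) holds. But by \eqref{dlik}
the MLE is the right or the left end of $\Theta$, according to the sign of
$X_t-X_0$.
\end{remark}

\subsection{Examples}

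Consider shift models $b=-g(x-\theta)$, where $g$ is smooth and odd and $g'>0$.
They do not explode. Let $\Theta$ be any compact interval of positive length.
Here $V=U(x-\theta)$ with $U=\frac12(g^2-g')$, and (C) becomes
\begin{equation}\label{shift}
 U''(u)\ge\frac{g''(v)}{g'(v)}\,U'(u)\quad\text{for all }u,v\in\R .
\end{equation}

\begin{example}
\emph{A sharp threshold.} Let
\[
 dX_t=-k\sinh(X_t-\theta)\,dt+dW_t,\qquad k>0 .
\]
Then $U(u)=\frac12(k^2\sinh^2u-k\cosh u)$, and (N) holds. The ratio
$g''/g'=\tanh$ takes all values in $(-1,1)$, and $U$ is even. So \eqref{shift}
is equivalent to $U''-U'\ge0$ on $\R$. A direct calculation gives
\[
 U''(u)-U'(u)=\frac k4\,e^{-u}\big(k(e^{3u}+3e^{-u})-2\big),
\]
and the minimum of $e^{3u}+3e^{-u}$ is $4$. Hence \emph{the MLE is a
semimartingale on $(0,\infty)$ if and only if $k\ge1/2$.} For these $k$ it
obeys \eqref{exact} in the interior of $\Theta$. Yet the drifts form an arc of
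a hyperbola in the span of $e^x$ and $e^{-x}$, which is not a convex set.

For $k<1/2$ the even function $U$ has a strict local maximum at $0$. Apply
Remark \ref{r:all} with $y$ the midpoint of $\Theta$. The semimartingale
property then fails on every time interval.
\end{example}

\begin{example}
\emph{Bounded restoring force.} Let $g$ be bounded, for instance
$g(u)=k\tanh u$ or $g(u)=ku/\sqrt{1+u^2}$ with $k>0$. Then the MLE is not a
semimartingale on $(0,\infty)$.

Indeed, $g''(0)=0$, so \eqref{shift} would make $U$ convex. Since $U\le g^2/2$
is bounded above, $U$ would be constant. This would give
$g'=g^2+g'(0)\ge g'(0)>0$, which is impossible for a bounded $g$.
\end{example}

\end{document}
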